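# How Small Must the Mass Be? Sharp Limits to Losing Momentum on a Manifold of Minimisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic gradient-momentum process of Jin, Latz, Liu and Scagliotti is a heavy ball of mass $m$ whose potential is resampled at rate $1/\nu$. Under convexity assumptions, it is close to the massless stochastic gradient process when the mass is small or decays. We determine how far this extends to smooth problems with a compact, non-degenerate manifold of minimisers, for processes started at rest on the manifold. As $m,\nu\to0$, the mass drives the particle towards minimisers of smaller gradient variance, at speed $m\nu/(m+\nu)$. The massless process moves on a time scale $\nu^{-k_*}$, and examples realise every $k_*\in\mathbb N\cup\{\infty\}$. Let $k\le k_*$ be a positive integer, and let the starting point be non-critical for the variance. We prove that the two processes stay close up to a time $T=O(\nu^{-k})$ if and only if $T\min(m,\nu)\to0$. For $\nu=m^\delta$ and $T=\nu^{-k}$, this means $\delta<1/k$. Least squares with label noise has $k_*\ge2$, so its drift towards flat minimisers on the time scale $1/\nu$ comes from the mass alone. For $k_*\geq 2$ and small, suitably decreasing schedules with $\int\nu^2<\infty$, we obtain a longtime dichotomy governed by $\int\min(m,\nu)\,\mathrm dt$.

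**Keywords:** stochastic optimisation, momentum, piecewise-deterministic Markov processes, implicit regularisation, lower bounds

## 1 Introduction

An overparameterised model has many minimisers, and the training method decides which of them is returned. This choice is made on time scales far longer than the time needed to fit the data. Two methods that agree on every bounded time interval may therefore still select different minimisers. We study this issue for the continuous-time model of stochastic momentum due to Jin et al. (2022).

### 1.1 Optimisation and switched dynamics

We minimise $\bar\Phi=\frac1N\sum_{i\in I}\Phi_i$ on $\mathbb R^K$, where $|I|=N$. Throughout, a bar denotes the average over $I$, and $v_i=-\nabla\Phi_i$. The *index process* $i(t)$ starts from the uniform law on $I$ and is redrawn from it at the points of a Poisson process of intensity $1/\nu(t)$. We call $\nu$ the learning rate. With unit friction, the *stochastic gradient-momentum process* (SGMP) and the *stochastic gradient process* (SGP; Latz, 2021) solve
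$$\dot q=p,\quad m(t)\dot p=v_{i(t)}(q)-p,\qquad\text{and}\qquad\dot\theta=v_{i(t)}(\theta),$$
with the same index process. We include the SGP as the case $m\equiv0$, in which $q=\theta$ and $mp=0$.

Jin et al. (2022, Section 2.2) take $\nu=m^\delta$ with $\delta<1$. For convex potentials with a growth condition and equal initial positions, they bound $\mathbb E\sup_{t\le T}|q_t-\theta_t|$ by $O(m^{1-\delta})$ for fixed $T$. For strongly convex potentials and suitable decreasing masses, their Section 3 gives $|q_t-\theta_t|\to0$ as $t\to\infty$. They conclude that the two processes regularise similarly, and they propose non-convex problems as the next step. We work in a standard local model of overparameterisation.

**Assumption 1.** The $\Phi_i$ are smooth and have Lipschitz gradients. The set $\Gamma\subset\mathbb R^K$ is a compact smooth submanifold without boundary, with $0<\dim\Gamma<K$. At each $y\in\Gamma$, we have $\nabla\bar\Phi(y)=0$, and $H(y)=\nabla^2\bar\Phi(y)$ is positive definite on the normal space $\mathcal N_y$. The processes start from $q_0=\theta_0=y_0\in\Gamma$ and $p_0=0$.

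This assumption is in force throughout. It makes $\bar\Phi$ non-convex. Our lower bounds therefore limit the possible extensions of the results above and do not contradict them.

### 1.2 Momentum and the selection of minimisers

Let $f(\theta)=\theta_1^2+2\theta_2^2-1$, and let $\Phi_\pm=\frac12(f\mp1)^2$ near the ellipse $\Gamma=\{f=0\}$. This is a regression problem with one input and two conflicting labels. Both gradients are multiples of $\nabla f$. Hence the SGP, while near $\Gamma$, stays on the integral curve of $\nabla f$ through $y_0$. A particle with mass cannot follow a curved line exactly. We shall see that it travels along the ellipse towards the flattest minimisers $(\pm1,0)$. The failure of gradient-flow conservation laws under momentum has been studied by Marcotte et al. (2024).

Discrete stochastic gradient descent (SGD) with label noise drifts towards flat minimisers without any momentum (Blanc et al., 2020; Damian et al., 2021). Li, Wang and Arora (2022) derive its limit on $\Gamma$ from the theory of Katzenberger (1991), and Shalova et al. (2024) identify two time scales for more general noise. Cowsik et al. (2022) include momentum. Wang et al. (2024) prove that, over a wide range of parameters, momentum leaves the limit of SGD on $\Gamma$ unchanged. A slower diffusion along minimisers appears in Pashakhanloo and Koulakov (2023). For the switched dynamics, H. Li (2026) compares one-dimensional exit times with and without mass.

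The closest mechanism is the Itô–Stratonovich transition of Kupferman, Pavliotis and Stuart (2004) and Freidlin (2004). In the white-noise limit of an inertial particle, the drift depends on the ratio of the mass to the correlation time. Combining this formally with Katzenberger's theorem suggests our limit on the time scale $1/\nu$, for a fixed ratio $m/\nu$. The thresholds below require an expansion that is uniform in this ratio and remains accurate when $m$ is as small as $\nu^k$.

### 1.3 Contributions and main results

Let $\nabla_\Gamma$ be the gradient on $\Gamma$, and put
$$\varepsilon=\frac{m\nu}{m+\nu},\qquad S=\frac1{2N}\sum_{i\in I}|\nabla\Phi_i|^2,\qquad\mathcal D\varphi=-\nabla_\Gamma S\cdot\nabla_\Gamma\varphi .$$
Then $\frac12\min(m,\nu)\le\varepsilon\le\min(m,\nu)$, and on $\Gamma$ the function $2S$ is the variance of the sampled gradient. Appendix A constructs differential operators $\mathcal G_1,\mathcal G_2,\dots$ on $\Gamma$ from the Taylor coefficients of the $\Phi_i$. The *order* of the problem is
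$$k_*=\min\{j:\mathcal G_j\ne0\}\in\mathbb N\cup\{\infty\}.$$
The letter $k$ always denotes a positive integer. Note that $k=1$ satisfies $k\le k_*$ for every problem.

- We identify the effect of the mass at every ratio $m/\nu$.

  **Theorem 3 (informal).** *For $k\le k_*$ and $m,\nu\to0$, the SGMP moves along $\Gamma$ with generator $\varepsilon\mathcal D+\nu^k\mathcal G_k$, on the time scale $1/(\varepsilon+\nu^k)$.*

- We find the exact time up to which the mass can be neglected.

  **Theorem 4 (informal).** *Let $\nabla_\Gamma S(y_0)\ne0$, $k\le k_*$ and $T=O(\nu^{-k})$. As $m,\nu\to0$, the two processes stay close on $[0,T]$ if and only if $T\min(m,\nu)\to0$.*

- We give an integral test for decreasing masses.

  **Theorem 5 (informal).** *Let $k_*\ge2$. Let the schedules be small and regular, with $\int\nu^2$ small and some power of $m$ integrable. If $\int\min(m,\nu)=\infty$, then with high probability the SGMP approaches the critical set of $S$. Otherwise, with high probability, it converges to a point whose distance from $y_0$ is controlled by these integrals and $m(0)$.*

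- We show that label noise forces $k_*\ge2$, and that two potentials in the plane realise every order.

Sections 2 and 3 treat constant and decreasing parameters. Section 4 contains the examples, and Section 5 concludes. The auxiliary results are proved in Appendices A and B.

## 2 Homogeneous-in-time

We first state two estimates. Since Section 3 also uses them, we allow the parameters to depend on time.

**Assumption 2.** The functions $m,\nu$ are $C^1$, with $\nu>0$ and either $m>0$ or $m\equiv0$. Moreover,
$$m(0),\nu(0)\le\eta,\qquad -m\le m'\le0,\qquad-\eta\nu\le\nu'\le0 .$$

The constant $\eta\in(0,1/8]$ and a radius $r_0>0$ are fixed in Appendix B. They depend only on the potentials and $\Gamma$. Let $\pi$ be the nearest-point projection from the tube $U=\{\operatorname{dist}(\cdot,\Gamma)\le r_0\}$ onto $\Gamma$. We use the customary shifted position $z$ (see, e.g., Sebbouh et al., 2021) and write
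$$w=mp,\qquad z=q+w,\qquad Y=\pi(z),\qquad x=z-Y,\qquad\rho=|x|+|w|+\sqrt\nu .$$
Let $\tau$ be the first time at which $|x|+|w|=r_0$. Up to $\tau$, we have $|q-Y|\le\rho$. Constants $C,C_r$ may depend on the problem, on $k$ and on the test function, but never on time or on the schedules.

**Lemma 1.** *Under Assumption 2, for integers $r\ge1$, $s>0$ and $T\in(0,\infty]$,*
$$\mathbb E[\rho_t^{2r};t<\tau]\le C_r\nu(t)^r,\qquad\mathbb E[|w_t|^{2r};t<\tau]\le C_r\big(m(t)\varepsilon(t)\big)^r,\tag{1}$$
$$\mathbb P\Big(\sup_{t\le T\wedge\tau}\rho_t\ge s\Big)\le C_rs^{-2r}\Big(\nu(0)^r+\int_0^T\nu^r\Big).\tag{2}$$
*If $\int_0^\infty\nu^2<\infty$, then $\rho_t\to0$ almost surely on $\{\tau=\infty\}$.*

**Proposition 2.** *Let Assumption 2 hold, let $k\le k_*$, and put $a=\varepsilon+\nu^k$. For $\varphi\in C^\infty(\Gamma)$ and $t\le\tau$,*
$$\varphi(Y_t)=\varphi(y_0)+\int_0^t(\varepsilon\mathcal D+\nu^k\mathcal G_k)\varphi(Y_s)\,\mathrm ds+M_t+\int_0^t(e_s+\tilde e_s)\,\mathrm ds+R_t-R_0.\tag{3}$$
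*Here $M$ is a martingale stopped at $\tau$, with $M_0=0$, and*
$$|R_t|\le C\rho_t^2,\qquad|\tilde e_t|\le C(|m'|+|\nu'|),\qquad\mathbb E[|e_t|^{2r};t<\tau]\le C_r\,a^{2r}(m+\nu)^r.\tag{4}$$
*If $k=2$, then also $\mathbb EM_t^2\le C\int_0^t\nu^2$.*

We also need the *forced SGP* $\dot q=v_{i(t)}(q)+d_t$, where $\nu$ is constant and $d$ is progressively measurable with $|d_t|\le d_*\le\nu$. Both statements hold for it with $m=0$, after adding $Cd_*$ to the bound on $\tilde e$. The proofs in Appendix B cover this case.

### 2.1 The motion along the minimisers

For the rest of this section, $m\ge0$ and $\nu>0$ are constant in time. Limits are taken along sequences with $(m,\nu)\to(0,0)$.

We use the following standard fact (Hsu, 2002, Section 1.3). On a compact manifold, consider a differential operator of order at most two that has smooth coefficients, annihilates constants, and has a positive semi-definite second-order part. Then its martingale problem has a unique continuous solution in law from each starting point. We call such an operator a *diffusion operator*.

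**Theorem 3.** *Let $k\le k_*$. Then $\mathcal G_k$ is a diffusion operator. Put $a=\varepsilon+\nu^k$ and suppose that $\varepsilon/a\to\vartheta\in[0,1]$. Then $(q_{t/a})_{t\ge0}$ converges weakly in $C([0,\infty),\mathbb R^K)$ to the diffusion on $\Gamma$ started at $y_0$ with generator*
$$\mathcal A=\vartheta\mathcal D+(1-\vartheta)\mathcal G_k .$$
*The same holds, with $\vartheta=0$, for the forced SGP if $d_*=o(\nu^k)$.*

*Proof.* Fix $T$. Since $T/a\le T\nu^{-k}$, estimate (2) with $r=k+1$ gives $\mathbb P(\tau\le T/a)\to0$. It also shows that $\sup_{t\le(T/a)\wedge\tau}\rho_t\to0$ in probability, and hence in $L^2$ by boundedness. It therefore suffices to study $\tilde Y_t=Y_{(t/a)\wedge\tau}$.

By (4), the integrated errors in (3) have expected size at most $CT(\sqrt{m+\nu}+d_*/a)$, which tends to zero. Consequently, for every $\varphi\in C^\infty(\Gamma)$,
$$\varphi(\tilde Y_t)-\int_0^t\mathcal A\varphi(\tilde Y_s)\,\mathrm ds\tag{5}$$
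is a martingale plus a process whose supremum on $[0,T]$ tends to zero in $L^1$.

Let $s\le t\le(s+b)\wedge T$ be stopping times, with $b>0$ fixed, and write
$$|\tilde Y_t-\tilde Y_s|^2=|\tilde Y_t|^2-|\tilde Y_s|^2-2\tilde Y_s\cdot(\tilde Y_t-\tilde Y_s).$$
Applying (5) to $|y|^2$ and to the coordinate functions gives $\mathbb E|\tilde Y_t-\tilde Y_s|^2\le Cb+o(1)$. Aldous's criterion (Billingsley, 1999, Theorem 16.10) yields tightness. As the paths are continuous, tightness holds in the locally uniform topology. By (5), every limit point solves the martingale problem for $\mathcal A$.

Now take $m=0$ and an arbitrary $y_0$. A limit point $(y_t)$ satisfies
$$\mathcal G_k\varphi(y_0)=\lim_{t\downarrow0}t^{-1}\mathbb E[\varphi(y_t)-\varphi(y_0)].$$
We conclude by the classical maximum-principle argument. The formula shows that $\mathcal G_k1=0$, and that $\mathcal G_k\varphi(y_0)\ge0$ if $y_0$ minimises $\varphi$. Since $\mathcal G_k$ is a differential operator, a local minimum suffices. If $\varphi=O(|y-y_0|^3)$, apply this to $c|y-y_0|^2\pm\varphi$ and let $c\downarrow0$, which gives $\mathcal G_k\varphi(y_0)=0$. Thus $\mathcal G_k$ has order at most two. Testing with squares shows that its second-order part is positive semi-definite. Hence $\mathcal G_k$ and $\mathcal A$ are diffusion operators, and the limit point is unique. ∎

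In particular, the SGP is asymptotically motionless on the time scales $\nu^{-k}$ with $k<k_*$. If $k_*$ is finite, its limit on the scale $\nu^{-k_*}$ has a non-zero generator.

### 2.2 The exact horizon for losing momentum

We now compare the paths of the two processes.

**Theorem 4.** *Let $\nabla_\Gamma S(y_0)\ne0$ and $k\le k_*$. Let $(m,\nu)\to(0,0)$, and let the horizons $T$ satisfy $T=O(\nu^{-k})$. Then*
$$\sup_{t\le T}|q_t-\theta_t|\to0\ \text{ in probability}\quad\Longleftrightarrow\quad T\min(m,\nu)\to0 .$$
*In particular, for $\nu=m^\delta$ with $\delta>0$ and $T=\nu^{-k}$, convergence holds if and only if $\delta<1/k$.*

*Proof.* *Necessity.* Suppose that $\varepsilon T\ge c>0$ along a subsequence. Then $\varepsilon/\nu^k$ is bounded away from zero, so we may assume that $\varepsilon/a\to\vartheta>0$. Apply Theorem 3 with mass $m$ and with mass $0$. The processes $q_{t/a}$ and $\theta_{t/a}$ converge to diffusions $y_t$ and $y_t^0$ with generators $\mathcal A$ and $(1-\vartheta)\mathcal G_k$, respectively.

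Since $c/a\le T$, closeness on $[0,T]$ would force $y_t$ and $y^0_t$ to have the same law for $t\le c$. This is impossible, because
$$\lim_{t\downarrow0}\frac{\mathbb ES(y_t)-\mathbb ES(y_t^0)}t=\vartheta\,\mathcal DS(y_0)=-\vartheta|\nabla_\Gamma S(y_0)|^2<0 .$$

*Sufficiency.* Let $\varepsilon T\to0$. Passing to subsequences, we may assume that $\varepsilon/a$ converges and that $\nu^kT\to T_0<\infty$. If $T_0=0$, then $aT\to0$. By Theorem 3, both processes then stay within $o(1)$ of $y_0$ on $[0,T]$, in probability.

Let $T_0>0$. Then $\min(m,\nu)=o(\nu^k)$, and hence $m=o(\nu^k)$. Consider the *doubled problem* with potentials $\Phi_i(\theta)+\Phi_i(\theta')$ on $\mathbb R^{2K}$. It satisfies Assumption 1 with the manifold $\Gamma\times\Gamma$. Its SGP consists of two copies of the original SGP, driven by the same index process.

The order $k'$ of the doubled problem is at least $k$. Indeed, if $k'<k$, then both copies are asymptotically constant on the scale $\nu^{-k'}$, from every starting point. Theorem 3 for the doubled problem would then show that its $k'$-th operator vanishes, contradicting the definition of $k'$.

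Before $\tau$, the velocity $p$ is a weighted average of $0$ and past forces, so it is bounded. Therefore
$$\dot z=v_{i(t)}(z)+d_t,\qquad d_t=v_{i(t)}(q)-v_{i(t)}(z),\qquad|d_t|\le Cm=o(\nu^k).$$
Let $\hat z$ solve this equation with $d_t$ set to zero from time $\tau$ on. Then $(\hat z,\theta)$ is a forced SGP of the doubled problem, started at $(y_0,y_0)$. By Theorem 3, it has the same weak limit on the scale $\nu^{-k}$ as the unforced process $(\theta,\theta)$. That limit lies on the diagonal, so $\sup_{t\le T}|\hat z_t-\theta_t|\to0$ in probability. Finally, $\mathbb P(\tau\le T)\to0$ by (2), and $|\hat z-q|\le Cm$ before $\tau$.

For the last assertion, note that $T\min(m,\nu)=m^{\max(1,\delta)-k\delta}$. ∎

The case $k=1$ applies to every problem. Thus the condition $\delta<1$, which Jin et al. impose on bounded intervals, is exactly the right one on the horizon $1/\nu$. To reproduce the SGP on its own time scale, when $k_*<\infty$, the exact requirement is $m=o(\nu^{k_*})$.

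## 3 Heterogeneous-in-time

We now let the mass and the learning rate decrease. Theorem 3 suggests that $\int\varepsilon$ measures the total effect of the mass. The next result confirms this as $t\to\infty$.

**Theorem 5.** *Let $k_*\ge2$ and let Assumption 2 hold. Suppose that $J=\int_0^\infty\nu^2<\infty$ and that $\int_0^\infty m^r<\infty$ for some $r\geq1$. Put $A=\int_0^\infty\min(m,\nu)$. There is an event $\Omega_0$ of probability at least $1-CJ$ on which $\operatorname{dist}(q_t,\Gamma)\to0$ and the following holds.*

1. *If $A<\infty$, then $q_t$ converges to a point $q_\infty\in\Gamma$, and*
$$\mathbb E\big[|q_\infty-y_0|;\Omega_0\big]\le C\big(m(0)+A+\sqrt J\big).$$
2. *If $A=\infty$, then $S(q_t)$ converges, and every accumulation point $y$ of $q_t$ satisfies $\nabla_\Gamma S(y)=0$.*

*Proof.* We take $\Omega_0=\{\tau=\infty\}$, up to a null set. Since $\nu(0)^2=-2\int\nu\nu'\le2\eta J$, Lemma 1 gives $\mathbb P(\Omega_0^c)\le CJ$, and $\rho_t\to0$ on $\Omega_0$. So we may replace $q$ by $Y$.

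Use Proposition 2 with $k=2$. The martingale satisfies $\sup_t\mathbb EM_t^2\le CJ$ and hence converges. Moreover, $\int|\tilde e|\le C(m(0)+\nu(0))$, and $R_t\to0$ on $\Omega_0$.

If $A<\infty$, the drift and the error $e$ in (3) have total expected variation at most $C(A+J)$. Taking the coordinate functions for $\varphi$ proves convergence. It also proves the bound when $J\le1$. For $J>1$, the bound follows from compactness of $\Gamma$.

Let $A=\infty$. We may take $r\ge2$ to be an integer. For every $\kappa>0$,
$$|e|\le\kappa a+(\kappa a)^{1-2r}|e|^{2r},\qquad\mathbb E\int_0^\tau a^{1-2r}|e|^{2r}\le C_r\int_0^\infty a(m+\nu)^r<\infty .$$
Let $\varphi$ be $S$ or a coordinate function. It follows that, almost surely on $\Omega_0$, for every $\kappa>0$ and all sufficiently large $s\le t$,
$$\Big|\varphi(Y_t)-\varphi(Y_s)-\int_s^t\varepsilon\,\mathcal D\varphi(Y)\Big|\le\kappa\Big(1+\int_s^t\varepsilon\Big).\tag{6}$$

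We finish with an argument from stochastic approximation (cf. Benaïm, 1999). Let $c$ be a regular value of $S|_\Gamma$. For some $b>0$, we have $|\nabla_\Gamma S|^2\ge2b$ wherever $|S-c|\le b$. Suppose that $S(Y)$ goes from $c-b$ to $c+b$ within this band, during a late interval $[s,t]$. Then (6) with $\kappa=b$ gives
$$2b\le-2b\int_s^t\varepsilon+b\Big(1+\int_s^t\varepsilon\Big)\le b,$$
a contradiction. Regular values are dense by Sard's theorem, so $S(Y_t)$ converges.

Suppose that $s_n\to\infty$ and $Y_{s_n}\to y$, with $\nabla_\Gamma S(y)\ne0$. Since $A=\infty$, for any $b>0$ there are $t_n$ with $\int_{s_n}^{t_n}\varepsilon=b$. By (6) for the coordinates, $Y$ stays within $Cb+o(1)$ of $y$ on $[s_n,t_n]$. For small $b$, (6) for $S$ then gives
$$S(Y_{t_n})-S(Y_{s_n})\le-\tfrac b2|\nabla_\Gamma S(y)|^2+o(1).$$
This contradicts the convergence of $S(Y_t)$. ∎

**Example.** Jin et al. consider masses that decay exponentially and masses that decay like $1/t$. These fall on opposite sides of the test. Let $k_*\ge2$ and $\nu(t)=1/(2(t+t_0))$, and let $y_0$ have distance $\Delta>0$ from the critical set of $S|_\Gamma$. The following statements hold with probability tending to one as $t_0\to\infty$.

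By part 1, the SGP and the SGMP with $m(t)=e^{-t}/t_0$ both converge to points within $o(1)$ of $y_0$. By part 2, the SGMP with $m(t)=1/(t+t_0)$ satisfies
$$\liminf_{t\to\infty}|q_t-\theta_t|\ge\Delta/2 .$$
Thus a mass that is arbitrarily small and tends to zero can change the selected minimiser by a fixed amount.

## 4 Examples

We now compute the order in two families of problems, using the notation of Appendix A. By (9), $k_*=1$ whenever some $\nabla\Phi_i$ has a component tangent to $\Gamma$.

### 4.1 Least squares with label noise

Let $I=\{1,\dots,n\}\times\{\pm1\}$ and $\sigma>0$. Suppose that, near $\Gamma$,
$$\Phi_{j,\pm}=\tfrac12(f_j\mp\sigma)^2,\qquad\Gamma=\{f_1=\dots=f_n=0\},$$
where the $f_j$ are smooth and their gradients are linearly independent on $\Gamma$. Then $S=\frac{\sigma^2}2\operatorname{tr}H$ on $\Gamma$, so $\mathcal D$ reduces sharpness.

**Proposition 6.** *Every such problem has $k_*\ge2$. If some Lie bracket $[\nabla f_j,\nabla f_l]$ has a non-zero tangential component at a point of $\Gamma$, then $k_*=2$.*

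*Proof.* Write $x=\sum_l\xi_l\nabla f_l(y)$, and let $G(y)$ be the Gram matrix of these gradients. Then $f_j\in(G\xi)_j+\mathcal O_2$, and
$$\mathcal K_0=\tfrac1n\big(-G\xi\cdot\nabla_\xi+\nu\sigma^2\Delta_\xi\big).$$
The invariant Gaussian law has covariance $\nu\sigma^2G^{-1}$.

For any $u\in\varphi+\mathcal O_2$, there is a matrix $B(y)$ with $\nabla f_j\cdot\nabla u\in(B\xi)_j+\mathcal O_2$. Since $v_{j,\pm}=(\pm\sigma-f_j)\nabla f_j$,
$$\mathcal Ku\in\tfrac1n\big(-G\xi\cdot B\xi+\nu\sigma^2\operatorname{tr}B\big)+\mathcal O_3 .$$
The bracket has Gaussian mean $\nu\sigma^2(\operatorname{tr}B-\operatorname{tr}(GBG^{-1}))=0$. Lemma 8(b) gives $\mathcal G_1=0$.

Now take $k=2$ and $u=u[\varphi]$. Since $V_iu\in\mathcal O_1$, the product rule gives
$$\mathcal K(u^2)\in2u\mathcal Ku+2\nu\,\overline{(Vu)^2}+\mathcal O_5 .$$
Lemma 8(b), applied to $u^2\in\varphi^2+\mathcal O_2$, yields
$$\mathcal G_2(\varphi^2)-2\varphi\,\mathcal G_2\varphi=\frac{2\sigma^4}n\operatorname{tr}\big(BG^{-1}B^{\mathsf T}\big).$$
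Expanding $\nabla f_j$ at $y$ shows that $B_{jl}=\nabla_\Gamma\varphi\cdot\nabla^2f_j\nabla f_l+\partial_{\xi_j}\partial_{\xi_l}u_2$. Hence $B_{jl}-B_{lj}=\nabla_\Gamma\varphi\cdot[\nabla f_l,\nabla f_j]$. Under the bracket condition, $B\ne0$ for some $\varphi$ and $y$. The trace is then positive, so $\mathcal G_2\ne0$. ∎

For instance, $f_1=\theta_3$ and $f_2=\theta_1^2+\theta_2^2-1+\theta_1\theta_3$ define a circle in $\mathbb R^3$ and have bracket $(1,0,0)$. This problem has order two, and its critical exponent is $\delta=1/2$.

For every problem in this subsection, Theorem 3 shows that if $m/(m+\nu)\to c$, then $q_{t/\nu}$ converges to the solution of
$$\dot y=-c\,\frac{\sigma^2}2\,\nabla_\Gamma\operatorname{tr}H(y).$$
For $c=1$, this is the flow found by Li, Wang and Arora (2022) for SGD with step size $2\nu$. For the SGP, and throughout the regime $\delta<1$, we have $c=0$ and the flow is absent.

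### 4.2 Every order occurs

We return to the ellipse of Subsection 1.2. Near it, let
$$\Phi_\pm=\tfrac12(f\mp1)^2-cf^{2k}|\nabla f|^2,\qquad c\in\{0,\tfrac1{32}\},$$
and extend these functions by a smooth cut-off. On $\Gamma$, we have $|\nabla f|^2=4+8\theta_2^2\le8$. So Assumption 1 holds, also for $k=1$, and $S=2+4\theta_2^2$ on $\Gamma$.

**Proposition 7.** *If $c=0$, then $k_*=\infty$. If $c=1/32$, then $k_*=k$ and $\mathcal G_k=-g\,\mathcal D$ for a smooth function $g>0$ on $\Gamma$.*

*Proof.* Near $\Gamma$, extend $\varphi$ to a function $u$ that is constant along the integral curves of $\nabla f$. Then $u\in\varphi+\mathcal O_2$, and
$$V_\pm u=cf^{2k}\,\nabla|\nabla f|^2\cdot\nabla u\in\mathcal O_{2k}.$$
Hence $\nu^{l-1}V_\pm^lu\in\mathcal O_{2k+l-1}$, and
$$\mathcal Ku\in2c\,(\nabla f(y)\cdot x)^{2k}\,\nabla_\Gamma S\cdot\nabla_\Gamma\varphi+\mathcal O_{2k+1}.$$
Applying Lemma 8(b) successively gives $\mathcal G_j=0$ for $j<k$. It then gives $\mathcal G_k=-g\mathcal D$, where $g=2c\nu^{-k}\langle(\nabla f\cdot x)^{2k}\rangle$. The Gaussian law is non-degenerate because $v_\pm=\pm\nabla f\ne0$ on $\Gamma$, so $g>0$ if $c>0$. If $c=0$, the same computation gives $\mathcal G_k=0$ for every $k$. ∎

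For $c=1/32$ and $k\ge2$, the two processes have opposite preferences. On their respective time scales, the SGP climbs towards the sharpest minimisers, and the SGMP with $m/\nu^k\to\infty$ descends towards the flattest ones.

## 5 Conclusions

Near a compact, non-degenerate manifold of minimisers, a small mass contributes a gradient descent on the gradient variance, at speed $m\nu/(m+\nu)$. From a non-critical starting point, and up to the time scale of the SGP, the mass can be neglected exactly as long as this descent has had no time to act. The resulting critical exponents are $1,\frac12,\frac13,\dots$, and for problems of infinite order no positive exponent works on all polynomial horizons.

Our results concern the continuous-time processes, started at rest on $\Gamma$. We have not treated singular or non-compact sets of minimisers. We also make no claim about discretisations that take one step per sample, for which Wang et al. (2024) find a different behaviour.

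## Appendix A. Correctors for the massless process

We use perturbed test functions (Kushner, 1984), carried to arbitrary order. Write the points of $U$ as $y+x$, with $y\in\Gamma$ and $x\in\mathcal N_y$. Functions on $\Gamma$ are extended to be constant in $x$.

Let $\mathcal O_d$ be the set of polynomials in $\nu$, with coefficients in $C^\infty(U)$, in which the coefficient of $\nu^j$ is $O(|x|^{d-2j})$ whenever $2j<d$. Its elements are $O((|x|+\sqrt\nu)^d)$. Let $\mathcal P_d\subset\mathcal O_d$ consist of the polynomials in $(x,\nu)$ that are homogeneous of weight $d$, where $x$ has weight one and $\nu$ has weight two. By Taylor's theorem, $\mathcal O_d=\mathcal P_d\oplus\mathcal O_{d+1}$. A smooth vector field maps $\mathcal O_d$ to $\mathcal O_{d-1}$. It preserves $\mathcal O_d$ if it is tangent to $\Gamma$ along $\Gamma$.

Put $V_i=v_i\cdot\nabla$. For a given $k$, define
$$\mathcal Ku=\sum_{l=1}^{k+1}\nu^{l-1}\,\overline{V^lu}.$$
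Increasing $k$ adds only multiples of $\nu^{k+1}$, so it changes nothing modulo $\mathcal O_{2k+1}$.

Let $v_i^\perp(y)$ be the normal component of $v_i(y)$. The field $v_i-v_i^\perp$ is tangent along $\Gamma$, and $\bar v=-H(y)x+O(|x|^2)$ with $H(y)x\in\mathcal N_y$. The terms of $\mathcal K$ with $l\ge3$ raise the weight by at least $l-2$. Hence $\mathcal K\varphi\in\mathcal O_2$ for $\varphi\in C^\infty(\Gamma)$, and
$$(\mathcal K-\mathcal K_0)\,\mathcal O_d\subset\mathcal O_{d+1},\qquad\mathcal K_0=-Hx\cdot\nabla_x+\nu\,\overline{(v^\perp\cdot\nabla_x)^2}.\tag{7}$$

On each fibre, $\mathcal K_0$ is an Ornstein–Uhlenbeck generator, and it preserves $\mathcal P_d$. We write $\langle\cdot\rangle$ for the mean under its invariant Gaussian law, which may be degenerate.

The first term of $\mathcal K_0$ is invertible on homogeneous polynomials in $x$ of positive degree, since $H$ is positive definite on $\mathcal N_y$. The second term lowers the degree in $x$ by two. Solving downwards in this degree gives two facts.

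- For $P\in\mathcal P_d$, there is a unique $Q\in\mathcal P_d$ vanishing at $x=0$ for which $P+\mathcal K_0Q$ is independent of $x$. Taking means shows that $P+\mathcal K_0Q=\langle P\rangle$.
- The kernel of $\mathcal K_0$ in $\mathcal P_d$ consists of the elements independent of $x$.

An element of $\mathcal P_d$ that is independent of $x$ is zero for odd $d$. For even $d$, it has the form $\nu^{d/2}\chi(y)$.

**Lemma 8.**

*(a) There are linear differential operators $\mathcal G_j$ on $\Gamma$, with smooth coefficients, such that the following holds. For all $k$ and $\varphi\in C^\infty(\Gamma)$, there is $u[\varphi]=\varphi+u_2+\dots+u_{2k}$ with $u_d\in\mathcal P_d$ and*
$$\mathcal Ku[\varphi]\in\sum_{j=1}^k\nu^j\mathcal G_j\varphi+\mathcal O_{2k+1}.$$

*(b) Let $k\le k_*$ and $u\in\varphi+\mathcal O_2$. If $\mathcal Ku\in P+\mathcal O_{2k+1}$ with $P\in\mathcal P_{2k}$, then $\nu^k\mathcal G_k\varphi=\langle P\rangle$.*

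*Proof.* (a) For $d=2,\dots,2k$, let $P_d$ be the component of weight $d$ in $\mathcal K(\varphi+u_2+\dots+u_{d-1})$. Let $u_d$ solve $P_d+\mathcal K_0u_d=\langle P_d\rangle$ as above. By (7), adding $u_d$ replaces $P_d$ by $\langle P_d\rangle$ and leaves lower weights unchanged. Define $\nu^j\mathcal G_j\varphi=\langle P_{2j}\rangle$. Each step uses only derivatives and fibrewise linear maps that depend smoothly on $y$.

(b) Put $h=u-u[\varphi]\in\mathcal O_2$, so that $\mathcal Kh\in P-\nu^k\mathcal G_k\varphi+\mathcal O_{2k+1}$. Suppose that $h\in\mathcal O_d$ with $2\le d<2k$. By (7), its component of weight $d$ lies in the kernel of $\mathcal K_0$. It is therefore zero or of the form $\nu^{d/2}\chi$.

In the latter case, subtract $\nu^{d/2}u[\chi]$ from $h$. Since $k\le k_*$, this changes $\mathcal Kh$ only by an element of $\mathcal O_{2k+2}$. After finitely many steps, $h\in\mathcal O_{2k}$. Its leading component satisfies $\mathcal K_0h_{2k}=P-\nu^k\mathcal G_k\varphi$, and taking means proves the claim. ∎

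The generator of the SGP is $\mathcal L_0\psi_i=V_i\psi_i+\nu^{-1}(\bar\psi-\psi_i)$. For $k\le k_*$ and $u=u[\varphi]$, put
$$\psi_i=\sum_{l=0}^{k+1}\nu^lV_i^lu .$$
The sum telescopes to $\mathcal L_0\psi_i=\mathcal Ku+\nu^{k+1}V_i^{k+2}u$. Therefore
$$\psi_i\in\varphi+\mathcal O_2,\qquad\mathcal L_0\psi_i\in\nu^k\mathcal G_k\varphi+\mathcal O_{2k+1}.\tag{8}$$

Finally, the product rule gives $\mathcal K(\varphi^2)\in2\varphi\mathcal K\varphi+2\nu\overline{(V\varphi)^2}+\mathcal O_3$, whence
$$\mathcal G_1(\varphi^2)-2\varphi\,\mathcal G_1\varphi=2\,\overline{(v\cdot\nabla_\Gamma\varphi)^2}.\tag{9}$$
If $k_*\ge2$, all $v_i$ are thus normal along $\Gamma$. In that case $V_iu\in\mathcal O_1$, and
$$\psi_i-u\in\mathcal O_3.\tag{10}$$

## Appendix B. Estimates that are uniform in the mass

Let $\mathcal L$ be the space-time generator of the SGMP. It is the derivative along the motion plus the jump term $\nu^{-1}(\bar F-F_i)$. All computations take place before $\tau$. There $p$ is bounded, being a weighted average of $0$ and past forces, and
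$$\dot z=v_i(q)+m'p,\qquad\dot w=-w/m+v_i(q)+m'p,\qquad|m'p|\le|w|.$$
We write $\tilde v_i=v_i-\bar v$. From $1/\varepsilon=1/m+1/\nu$ and Assumption 2, we obtain $|\varepsilon'|\le\varepsilon$ and $m\nu\le\varepsilon$. If $m\equiv0$, all terms involving $w$, $W$ or $\varepsilon$ below are absent.

*Proof of Lemma 1.* Regard $x=z-\pi(z)$ as a function of $z$. Along $\Gamma$, its derivative $Dx$ is the normal projection. We may therefore fix $r_0,h>0$ such that $x\cdot Dx\,\bar v(z)\le-h|x|^2$ on $U$. Define
$$X=x+\nu\,Dx\,\tilde v_i(z),\qquad W=w+\varepsilon\,\tilde v_i(q),\qquad Z=(X,W).$$
The jump term of $X$ cancels $Dx\,\tilde v_i(z)$. For $W$, we use $1-\varepsilon/\nu=\varepsilon/m$. This gives
$$\mathcal LX=Dx\,\bar v(z)+O(|w|+\nu),\qquad\mathcal LW=-W/m+O(\varepsilon/m+|x|+|w|).$$
A forcing of size at most $\nu$ is absorbed in the first error term. By Young's inequality, for small $\eta$,
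$$X\cdot\mathcal LX\le-\tfrac h2|X|^2+C(|W|^2+\nu^2),\qquad W\cdot\mathcal LW\le-\frac{|W|^2}{2m}+C(\varepsilon+m|X|^2).\tag{11}$$
We fix $\eta\le\min(1,h)/8$ so small that their sum yields $Z\cdot\mathcal LZ\le-\frac h4|Z|^2+C\nu$.

If a vector-valued function $F$ has jumps of size at most $b$, then Taylor's formula gives
$$\mathcal L|F|^{2r}\le2r|F|^{2r-2}F\cdot\mathcal LF+C_r\nu^{-1}b^2\big(|F|^{2r-2}+b^{2r-2}\big).\tag{12}$$
For $F=Z$ and $b=C\nu$, Young's inequality yields
$$\mathcal L|Z|^{2r}\le-\tfrac{rh}4|Z|^{2r}+C_r\nu^r.\tag{13}$$
Apply Dynkin's formula to $e^{rht/4}|Z_t|^{2r}$, stopped at $\tau$. Since $|Z_0|\le C\nu(0)$, and $\nu(s)\le\nu(t)e^{h(t-s)/8}$ for $s\le t$, we obtain $\mathbb E[|Z_t|^{2r};t<\tau]\le C_r\nu(t)^r$. As $\rho\le C(|Z|+\sqrt\nu)$, this proves the first bound in (1).

When the integral in (2) is finite, (13) shows that
$$|Z_{t\wedge\tau}|^{2r}+\nu(0)^r+C_r\int_t^T\nu^r$$
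is a non-negative supermartingale. Its maximal inequality gives (2). For $r=2$ and $T=\infty$, it converges almost surely. By Fatou's lemma and the moment bound, the limit of $|Z_t|$ on $\{\tau=\infty\}$ is zero. This proves the last assertion.

It remains to bound $w$. Use (11) and (12) with $F=W$ and $b=C\varepsilon$. Since $\varepsilon^2/\nu\le\varepsilon$ and $\varepsilon^2\le m\varepsilon$,
$$\mathcal L|W|^{2r}\le\frac1m\Big(-\frac r2|W|^{2r}+C_r(m\varepsilon)^r+C_rm^{2r}|X|^{2r}\Big).$$
On $\{t<\tau\}$, the last term in the bracket has expectation at most $C_r(m^2\nu)^r\le C_r(m\varepsilon)^r$. Moreover, $|W_0|^2\le C(m\varepsilon)(0)$, and for $s\le t$,
$$(m\varepsilon)(s)\le(m\varepsilon)(t)\,e^{2(t-s)}\le(m\varepsilon)(t)\exp\Big(\frac14\int_s^t\frac1m\Big).$$
Dynkin's formula with the factor $\exp(\frac r2\int_0^t\frac1m)$ gives $\mathbb E[|W_t|^{2r};t<\tau]\le C_r(m\varepsilon)^r$. Since $|w|\le|W|+C\sqrt{m\varepsilon}$, the second bound in (1) follows. ∎

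*Proof of Proposition 2.* Let $\psi_i$ be as in (8), and define
$$b_i=D\tilde v_i\,\nabla\varphi,\qquad c_i=b_i\cdot v_i,\qquad\Psi=\psi_i(z,\nu)-\varepsilon\,b_i(z)\cdot w-\varepsilon\nu\,c_i(z).$$
Then $\bar b=0$. Along $\Gamma$, the vector $\nabla\varphi$ is tangent, so $D\bar v\,\nabla\varphi=-H\nabla\varphi=0$ there. Since $Dv_i$ is symmetric, it follows that
$$Dv_i\,\nabla\varphi=b_i+O(|x|),\qquad\bar c=-\mathcal D\varphi(Y)+O(|x|).$$
We also have $\nabla\psi_i=\nabla\varphi+O(\rho)$ and $v_i(q)-v_i(z)=-Dv_i(z)w+O(|w|^2)$. Using (8) and $1/\varepsilon=1/m+1/\nu$, we compute
$$\begin{aligned}
\mathcal L\psi_i&=\nu^k\mathcal G_k\varphi(Y)-b_i\cdot w+O(\rho^{2k+1}+\rho|w|)+O(|m'|+|\nu'|),\\
\mathcal L(-\varepsilon\,b_i\cdot w)&=b_i\cdot w-\varepsilon c_i+O(\varepsilon|w|),\\
\mathcal L(-\varepsilon\nu\,c_i)&=\varepsilon c_i-\varepsilon\bar c+O(\varepsilon\nu).
\end{aligned}$$
A forcing adds $O(d_*)$ to the first line. Summing gives
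$$\mathcal L\Psi=(\varepsilon\mathcal D+\nu^k\mathcal G_k)\varphi(Y)+e+\tilde e,\qquad|e|\le C\big(\rho^{2k+1}+\rho|w|+\rho\varepsilon\big),$$
with $\tilde e$ as in (4). By (1) and the Cauchy–Schwarz inequality, the $L^{2r}$ norm of $e_t\mathbf 1_{t<\tau}$ is at most
$$C_r\big(\nu^{k+1/2}+\sqrt{\nu m\varepsilon}\big)=C_r\big(\nu^{k+1/2}+\varepsilon\sqrt{m+\nu}\big)\le C_r\,a\sqrt{m+\nu}.$$
Put $R=\varphi(Y)-\Psi$, which is $O(\rho^2)$. Dynkin's formula for $\Psi$ now gives (3) and (4).

If $k=2$, then (10) and $\varepsilon\le\nu\le\rho^2$ show that the jumps of $\Psi$ are $O(\rho^3)$. They occur at rate $1/\nu$. By (1),
$$\mathbb EM_t^2\le C\int_0^t\nu^{-1}\,\mathbb E[\rho_s^6;s<\tau]\,\mathrm ds\le C\int_0^t\nu^2.\qquad∎$$
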